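\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newcounter{thm}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A Short Proof that Entanglement Enables Data Transmission over a Jammed BPSK Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\"otzel and Seitz considered a balanced beam splitter whose output is read by a sign-binarized homodyne detector. Sender and jammer each feed it with one of two opposite coherent states or with half of a two-mode squeezed vacuum of the same energy. The jammer fixes his sequence of states without seeing the message or any measurement outcome. Their theorem says that the capacity is zero, but rises to the positive common randomness-assisted capacity once the sender may homodyne the mode he retains. We give a short proof, valid at every positive energy. Its core is a cubic statistic of three outputs whose mean separates two sending strategies under every attack. This replaces the original reduction to binary symmetric channels, which we show does not hold as stated.
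\end{abstract}

\begin{IEEEkeywords}
Arbitrarily varying channel, bosonic channel, entanglement, heralding, jamming
\end{IEEEkeywords}

\section{Introduction}
In an Arbitrarily Varying Channel (AVC), a jammer selects the channel law anew for every transmission. Blackwell, Breiman and Thomasian \cite{bbt} found its capacity $\bar C$ under common randomness. Ahlswede \cite{elimination} showed that the capacity $C$ without this resource is either $0$ or $\bar C$. The first case occurs exactly for symmetrizable channels, where the jammer can pose as the sender \cite{ericson,cn}. A correlated source that the jammer cannot influence restores $\bar C$ \cite{ac}.

N\"otzel and Seitz \cite{ns,ns2} asked whether the correlation may instead be sent through the jammed channel itself. In the model of \cite{ns}, sender and jammer have the alphabet $\mathbf X=\mathbf S=\{+1,-1,2\}$. The symbols $\pm1$ (called $0,1$ there) are the Binary Phase Shift Keying (BPSK) states $|\pm\alpha\rangle$, $\alpha>0$. The symbol $2$ is the thermal state $S_{\alpha^2}$, which may be one half of a Two-Mode Squeezed Vacuum (TMSV). The two inputs meet on a $50{:}50$ beam splitter, and the receiver records the sign $Y=\pm1$ of a homodyne outcome. The resulting channel $w(y|s,x)$ is determined by its means $m(s,x)=\E[Y|s,x]$:
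\begin{align}\label{eq:table}
\begin{array}{c|ccc}
m(s,x)&x=+1&x=-1&x=2\\\hline
s=+1&a&0&b\\
s=-1&0&-a&-b\\
s=2&b&-b&0
\end{array}
\end{align}
Here $a=\erf(2\alpha)$ and $b=\erf(\alpha/\sqrt{1+\alpha^2})$, so $0<b<a$. The symmetry of the table forces $C=0$. The theorem of \cite{ns} states that $C=\bar C>0$ if the sender may homodyne his half of the TMSV.

The argument in \cite{ns}, like the related one in \cite{ns2}, computes the joint law of the two parties' homodyne signs and locates it in a triangle of distributions by means of Plackett's formula. It then adds the signs modulo two to later inputs and outputs, with the aim of producing Binary Symmetric Channels (BSCs). The coding results of \cite{aw,ac} finish the argument. As the Appendix shows, the channels so produced need not be BSCs, and for $\alpha\ge1$ they form a symmetrizable AVC.

Our proof starts from a different observation. By \eqref{eq:table}, the jammer can cancel a BPSK symbol but never reverse its bias. To hide a run of $+1$'s he must therefore play $-1$ almost throughout. Against this one known attack, a large homodyne outcome tells the sender that his TMSV mode has overpowered the jammer. He marks this event with his next two symbols, and the product of the three outputs acquires a positive mean. No attack can cause this when only $-1$'s are sent.

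This three-use test is our contribution. The remaining steps are classical, and we write them out. Sending a bit by repeating two inputs with separated output laws goes back to Kiefer and Wolfowitz \cite{kw}. The passage to rate $\bar C$ is Ahlswede's elimination technique \cite{elimination}. The two converses are the symmetrization argument \cite{ericson} and the usual converse for channels with feedback \cite{shannon}. That a measurement by the sender occasionally prepares a state of high energy was pointed out in \cite[Remark 5]{ns2}.

Section \ref{sec:prelim} fixes the model, Section \ref{sec:herald} isolates the one fact we need about the TMSV, and Section \ref{sec:main} states and proves the theorem. The proof does not depend on the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are binary, $\mathbf 1_H$ is the indicator of an event $H$, and $I(P,v)$ is the mutual information of a channel $v$ with input law $P$. We use Hoeffding's inequality \cite{hoeffding}: the average of $k$ independent variables with values in an interval of length $d$ exceeds its mean by $t>0$ or more with probability at most $e^{-2kt^2/d^2}$. The same bound holds for the lower tail.

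\subsection{Arbitrarily Varying Channels}
The jammer knows the code and picks a sequence $s^n\in\mathbf S^n$. A rate is achievable if there are codes of that asymptotic rate whose error probability, averaged over the messages, tends to zero uniformly in $s^n$. The capacity is $C$ if the parties share no randomness. If the sender is allowed to measure, each of his inputs is a function of the message and of his earlier real-valued outcomes, as in \cite[Definition 3]{ns2}. He has no other source of randomness.

The capacity of $w$ is $\bar C$ if the parties share a uniform variable $\Gamma$, unknown to the jammer, that selects one of finitely many ordinary codes. The only coding theorem our proof quotes is the formula \cite{bbt}
\begin{align}\label{eq:bbt}
\bar C=\min_\lambda\max_P I(P,w_\lambda),\quad w_\lambda=\textstyle\sum_s\lambda(s)\,w(\cdot|s,\cdot),
\end{align}
where $\lambda$ and $P$ range over the distributions on $\mathbf S$ and $\mathbf X$. It is used only for $\bar C>0$ and $C\le\bar C$.

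\subsection{Quantum Optics}
All states are Gaussian and only position quadratures are measured, so one channel use has the following classical description \cite{brask}. The output is
\begin{align}
Y=\sgn(\xi+\zeta),
\end{align}
where the quadratures $\xi$ of the sender and $\zeta$ of the jammer are independent. Each has law $\mathcal N(\pm\sqrt2\alpha,\frac12)$ for the symbol $\pm1$ and $\mathcal N(0,\alpha^2+\frac12)$ for the symbol $2$. This gives \eqref{eq:table}.

Define $r>0$ by $\sinh r=\alpha$. If the sender uses a TMSV and homodynes the retained mode, he obtains an outcome $Z$. The pair $(Z,\xi)$ is independent of $\zeta$ and is centered Gaussian, with both variances $\frac12\cosh2r$ and covariance $\frac12\sinh2r$. Every channel use draws fresh variables.

\section{Heralding Procedure}\label{sec:herald}
Let $x=2$ and $s=-1$. Given $Z=z$, the sum $\xi+\zeta$ is Gaussian with mean $z\tanh2r-\sqrt2\alpha$. Hence $\E[Y|Z]>0$ on the event
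\begin{align}
H=\{Z>\sqrt2\,\alpha\coth2r\}.
\end{align}
This event has positive probability, so
\begin{align}\label{eq:g}
g:=\E[\,Y\mathbf 1_H\mid s=-1,\ x=2\,]>0 .
\end{align}

The jammer has no influence on the law of $Z$. The sender can therefore toss a private coin of any bias at the cost of one channel use. He sends $x=2$ and compares $Z$ with a suitable quantile, and the receiver ignores that output.

\section{Main Result and Proof}\label{sec:main}
\begin{theorem}[stated in \cite{ns}]\label{thm:main}
Let $\alpha>0$ in the model of Section \ref{sec:prelim}. Then $\bar C>0$. If $x=2$ prepares only the thermal state $S_{\alpha^2}$, then $C=0$. If $x=2$ prepares a TMSV with marginals $S_{\alpha^2}$ and the sender may homodyne the mode he retains, then $C=\bar C$.
\end{theorem}

\begin{remark}
The converse below also covers codes that use both common randomness and the sender's measurements. So $\bar C$ has the same value whether or not these measurements are allowed in its definition.
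\end{remark}

\begin{remark}
The theorem places no restriction on how the sender processes $Z$, and we compare it with nonzero thresholds. The Appendix adds that the conclusion persists if he keeps only $\sgn Z$, at the price of quoting \cite{cn}.
\end{remark}

We first construct the test and use it to send one bit.

\subsubsection*{Separation Property}
Put
\begin{align}
K=\frac4{a^2g},\qquad L=K+3,\qquad\varepsilon=\frac b{1+b+L}.
\end{align}
The sender encodes a bit into three channel uses as follows.
\begin{itemize}
\item For bit $0$, he sends $(-1,-1,-1)$.
\item For bit $1$, he sends $(+1,+1,+1)$ with probability $1-\varepsilon$. With probability $\varepsilon$ he \emph{probes}: he sends $2$, followed by $(-1,-1)$ if $H$ occurred and by $(+1,+1)$ if not.
\end{itemize}
The receiver computes
\begin{align}
T=Y_1+Y_2+Y_3+K\,Y_1Y_2Y_3\in[-L,L].
\end{align}
We claim that for every $s^3\in\mathbf S^3$,
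\begin{align}\label{eq:sep}
\E[T\mid\text{bit }0]\le0,\qquad\E[T\mid\text{bit }1]\ge\varepsilon .
\end{align}

\begin{proof}
If $(x,x,x)$ is sent, the outputs are independent with means $\mu_i=m(s_i,x)$, so
\begin{align}\label{eq:mean}
\E T=\mu_1+\mu_2+\mu_3+K\mu_1\mu_2\mu_3 .
\end{align}
For $x=-1$ all $\mu_i\le0$, which proves the first inequality. For $x=+1$ all $\mu_i\ge0$, and $\mu_i\ge b$ unless $s_i=-1$.

Now let the bit be $1$. If $s^3\ne(-1,-1,-1)$, then \eqref{eq:mean} is at least $b$, while a probe has $T\ge-L$. Thus
\begin{align}
\E T\ge(1-\varepsilon)b-\varepsilon L=\varepsilon .
\end{align}
If $s^3=(-1,-1,-1)$, then \eqref{eq:mean} is $0$. In a probe, given $(Z,Y_1)$, the outputs $Y_2,Y_3$ are independent with mean $-a\mathbf 1_H$ each. By \eqref{eq:g}, a probe therefore has $\E[Y_1Y_2Y_3]=a^2g$, and its mean of $T$ is at least $-3+Ka^2g=1$. Probes have probability $\varepsilon$, so again $\E T\ge\varepsilon$.
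\end{proof}

\subsubsection*{Transmission of One Bit}
Repeat the test $k$ times, each time preceded by one channel use for a fresh coin. The receiver decides for $1$ if the average of the $k$ values of $T$ exceeds $\varepsilon/2$. For a fixed bit and a fixed state sequence these values are independent. By \eqref{eq:sep} and Hoeffding's inequality, the bit is sent in $4k$ uses with error probability at most
\begin{align}\label{eq:bit}
e^{-k\varepsilon^2/(8L^2)},
\end{align}
whatever the jammer does.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{$\bar C>0$.} By \eqref{eq:table}, $m(s,+1)>m(s,-1)$ for every $s$. So every $w_\lambda$, including a minimizer in \eqref{eq:bbt}, has two distinct rows and hence positive capacity.

\emph{$C=0$ in the thermal case.} Take a code with $M\ge2$ messages. Let $e_{ij}$ be the error probability for message $i$ when the jammer plays codeword $j$. Since \eqref{eq:table} is symmetric, exchanging $i$ and $j$ leaves the output law unchanged. Thus $e_{ij}+e_{ji}\ge1$ for $i\ne j$. Averaging over all pairs shows that some $j$ causes average error at least $(M-1)/(2M)\ge1/4$.

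\emph{$C\ge\bar C$ in the TMSV case.} Fix $R<\bar C$ and common randomness-assisted codes of length $n$ and rate $R$ with errors at most $\eta_n\to0$. Let $e(\gamma,s^n)\in[0,1]$ be the average error of the code selected by $\Gamma=\gamma$. Put $\ell=\lceil2\log n\rceil$ and $N=2^\ell\ge n^2$, and draw independent copies $\gamma_1,\dots,\gamma_N$ of $\Gamma$. For each $s^n$, the inequality
\begin{align}\label{eq:elim}
\frac1N\sum_{j=1}^Ne(\gamma_j,s^n)\le\eta_n+n^{-1/4}
\end{align}
fails with probability at most $e^{-2N/\sqrt n}<3^{-n}$, by Hoeffding's inequality. So some list satisfies \eqref{eq:elim} for all $3^n$ sequences. We fix it as part of the code.

The sender draws a uniform index $J\in\{1,\dots,N\}$ with $\ell$ fair coins. He transmits its $\ell$ bits as above, with $k=\lceil\sqrt n\rceil$, and then sends the message with the code $\gamma_J$. The receiver decodes $J$ and applies the corresponding decoder. By \eqref{eq:bit} and \eqref{eq:elim}, the error is at most
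\begin{align}
\ell\,e^{-k\varepsilon^2/(8L^2)}+\eta_n+n^{-1/4}\to0
\end{align}
for every state sequence. The total length is $n+\ell(4k+1)=n+o(n)$, and intermediate lengths are reached by padding. Hence $R$ is achievable.

\emph{$C\le\bar C$.} Let the states be i.i.d.\ with a law $\lambda$ that minimizes \eqref{eq:bbt}. The resulting error is at most the worst-case error. Let $W$ be the message, together with the common randomness if there is any. Given the input $X_i$, the output $Y_i$ has law $w_\lambda(\cdot|X_i)$ and is independent of $(W,Y^{i-1})$, even if $X_i$ depends on earlier measurements. Therefore
\begin{align}
I(W;Y^n)&\le\textstyle\sum_iI(W,Y^{i-1};Y_i)\nonumber\\
&\le\textstyle\sum_iI(X_i;Y_i)\le n\bar C,
\end{align}
and Fano's inequality bounds every achievable rate by $\bar C$.
\end{proof}

\appendix
We add two observations on a sender who keeps only $U=\sgn Z$. An AVC $v$ is \emph{symmetrizable} if some channel $\sigma$ from inputs to states makes $\sum_s\sigma(s|x')v(y|s,x)$ symmetric in $(x,x')$ for every $y$. By \eqref{eq:table},
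\begin{align}\label{eq:lin}
m(s,x)=\tfrac a2(s+x)\qquad\text{for }s,x\in\{\pm1\}.
\end{align}
For $x=2$ and any state $s$, the mean $\E[Y|Z=z]$ increases strictly with $z$. Since $Z$ is symmetric, $\E U=0$ and $\E[UY]>0$.

\subsubsection*{The Effective Channel of \cite{ns}}
In our notation, the channel in \cite[eq.\ (3)]{ns} transmits $t=\pm1$ by sending $2$ and then $Ut$, and its output is $Y_1Y_2$. Take $s_1=+1$ and $s_2=\pm1$, and put $c=\E[UY_1]$. Then \eqref{eq:lin} gives
\begin{align}
\E[Y_1Y_2]=\tfrac a2\,(bs_2+ct).
\end{align}
For a BSC this mean would be odd in $t$, which it is not. The derivation of \cite[eq.\ (39)]{ns} treats a channel whose output is independent of its input as having uniform output, and so loses the term $bs_2$.

Moreover, $b+c=\E[Y_1|U=1]\le1$. If $\alpha\ge1$, then $b>\frac12$ and so $0<c<b$. The jammer can then imitate an input $t'$ by drawing $s_2=\pm1$ with mean $t'c/b$. The output mean becomes $\frac{ac}2(t+t')$, so this channel is symmetrizable.

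\subsubsection*{Signs Nevertheless Suffice}
We show that $C=\bar C$ for every $\alpha>0$ even if the sender keeps only $U$. We quote \cite[Theorem 1]{cn}: a finite AVC that is not symmetrizable has positive deterministic capacity under the average error criterion.

\begin{proof}
First, $a<2b$. Both sides vanish at $\alpha=0$, and their derivatives, divided by $4/\sqrt\pi$, satisfy
\begin{align*}
e^{-4\alpha^2}<e^{-5\alpha^2/2}\le(1+\alpha^2)^{-3/2}e^{-\alpha^2/(1+\alpha^2)} .
\end{align*}

Consider the AVC formed by two channel uses, with output $(Y_1,Y_2)$ and five inputs: the pairs $x\in\{\pm1\}^2$, and the strategy $F$ of sending $2$ and then $U$. Suppose that $\sigma$ symmetrizes it.

For the inputs $x$ and $-x$, comparing the means of $Y_i$ gives
\begin{align*}
\E_{\sigma(\cdot|x)}\,x_im(s_i,-x_i)=\E_{\sigma(\cdot|-x)}\,x_im(s_i,x_i).
\end{align*}
The right side is nonnegative. The integrand on the left is negative unless $s_i=x_i$, where it is zero. So $\sigma(\cdot|x)$ is the point mass at $x$.

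Consequently, for each pair $x$, input $F$ under state $x$ has the same output law as input $x$ under states drawn from $\sigma(\cdot|F)$. The means of $Y_1$ give $\E_{\sigma(\cdot|F)}\,m(s_1,\pm1)=\pm b$. Subtracting these two equations yields
\begin{align*}
a\,\Prob(s_1\ne2)+2b\,\Prob(s_1=2)=2b,
\end{align*}
so $s_1=2$ almost surely under $\sigma(\cdot|F)$. Thus $Y_1$ and $Y_2$ are independent under the second law. Under the first, their covariance is $\frac a2\E[UY_1]>0$ by \eqref{eq:lin}, a contradiction.

By \cite{cn}, this AVC has codes of length $\lceil\sqrt n\rceil$ with positive rate and vanishing average error. Discarding at most half of the messages at most doubles the error, and leaves $N=2^\ell$ messages with $\ell=\Theta(\sqrt n)$. Since \eqref{eq:elim} needs only $N\ge n^2$, this code can carry the index $J$, drawn from $\ell$ signs, in the proof of Theorem \ref{thm:main}. The overhead is again $o(n)$, and the converse is unchanged.
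\end{proof}

\begin{thebibliography}{12}
\bibitem{bbt} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol.~31, no.~3, pp.~558--567, 1960.
\bibitem{elimination} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, pp.~159--175, 1978.
\bibitem{ericson} T. Ericson, ``Exponential error bounds for random codes in the arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~1, pp.~42--48, 1985.
\bibitem{cn} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~181--193, 1988.
\bibitem{ac} R. Ahlswede and N. Cai, ``Correlated sources help transmission over an arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~4, pp.~1254--1255, 1997.
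\bibitem{ns} J. N\"otzel and F. Seitz, ``Entanglement enabled data transmission over an arbitrarily varying channel,'' arXiv:2605.00132, 2026.
\bibitem{ns2} J. N\"otzel and F. Seitz, ``Transmitting correlation for data transmission over the bosonic arbitrarily varying channel,'' arXiv:2603.02078, 2026.
\bibitem{aw} R. Ahlswede and J. Wolfowitz, ``The capacity of a channel with arbitrarily varying channel probability functions and binary output alphabet,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~15, pp.~186--194, 1970.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``Channels with arbitrarily varying channel probability functions,'' \emph{Information and Control}, vol.~5, pp.~44--54, 1962.
\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
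\bibitem{brask} J. B. Brask, ``Gaussian states and operations -- a quick reference,'' arXiv:2102.05748, 2022.
\end{thebibliography}

\end{document}
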